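\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\spn}{sp}

\title{The exact range of the dual formalism for action-state entropy-regularized reward maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grytskyy, Ram\'irez-Ruiz and Moreno-Bote showed that a finite Markov decision process with action entropy weight $\alpha>0$ and state entropy weight $\beta>0$ has a unique optimal stationary distribution, given by an unconstrained dual function. We determine how far this theorem extends. It holds for all nonzero $\beta>-\alpha/K$, and uniqueness fails for some reward whenever $\beta<-\alpha/K$. The constant $K$ is finite exactly for unichain processes, where it is at most of the order of the mixing time. For discount factor $\gamma$ the worst-case threshold is $\beta=-\alpha(1-\gamma)/\gamma$, and approximating the optimum becomes NP-hard immediately below it. For positive weights we also extend the theorem to Borel state and action spaces, without continuity or ergodicity assumptions. There an optimal value function exists whenever the default dynamics has a transition density, and can fail to exist otherwise.
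\end{abstract}

\section{Introduction}

Entropy enters the objectives of reinforcement learning in two ways. The entropy of the policy keeps actions variable, and the entropy of the state distribution controls how widely the agent spreads. Convex formulations are known for action entropy \cite{neu}, for state entropy \cite{hazan} and for their sum \cite{peters}. Grytskyy, Ram\'irez-Ruiz and Moreno-Bote \cite{grm} unified them. Their main theorem (Theorem 2.2 there) concerns a finite Markov decision process (MDP) with weights $\alpha,\beta>0$ on the two entropies. It states that the optimal stationary distribution is unique, and expresses it through the minimizer, possibly at infinity, of a nested log-sum-exp function. More recently, Adamczyk, Kamoski and Kulkarni \cite{eve} analyzed a fixed-point iteration for a closely related objective, with positive weights and finite deterministic dynamics.

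The hypotheses of this theorem leave out two natural situations. The first is $\beta<0$: an agent that acts variably while staying in few states, as in surprise minimization \cite{smirl}. The objective is then a difference of concave functions, and it is observed in \cite{grm} that concavity in all directions requires $\alpha,\beta\geq0$. A related problem, keeping state entropy low at all times, is hard to approximate \cite{akshay}. On the other hand, diffusive mean field games tolerate a mild attraction between agents \cite{cirant}, which suggests that there is a threshold. The second situation is that of continuous spaces, where finite-dimensional Lagrange multipliers no longer supply a value function.

We treat both. We first find the exact set of $\beta$ for which the objective is concave on the stationary distributions. This rests on an inequality between state and action relative entropies, which was known for discounted MDPs \cite[Lemma A.1]{moulin} and which we show to hold if and only if the MDP is unichain. We next prove that the dual formalism is valid down to the same threshold, with the minimum turning into a maximum when $\beta$ changes sign, and that uniqueness is lost below it. We then pass to Borel spaces. Finally, we solve two examples and classify the computational complexity of the problem for all signs of the weights.

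\section{Results}

\subsection{Markov decision problem with a signed mixture of entropies}

Except in Sec.~\ref{sec:borel}, the MDP is finite. Let $X$ be the set of available pairs $(s,a)$, with at least one action at each state. Let $P(s'|s,a)$ be the transition probabilities, and write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. A distribution $p$ on $X$ has marginal $p(s)$ and policy $\pi_p(a|s)=p(s,a)/p(s)$. The stationary distributions form the polytope
\[
\cP=\Big\{p:\ \sum_{s,a}p(s,a)P(s'|s,a)=p(s')\ \text{ for all } s'\Big\}.
\]
As in \cite{grm}, the problem is to find $R_{max}=\max_{p\in\cP}R(p)$, where
\begin{equation}
R(p)=\sum_{s,a}p(s,a)r(s,a)+\alpha H_A(p)+\beta H_S(p),
\end{equation}
$H_A(p)=-\sum p(s,a)\log\pi_p(a|s)$ and $H_S(p)=-\sum p(s)\log p(s)$. We take $\alpha>0$, except in Sec.~\ref{sec:hard}, and let $\beta$ be any real number. The corresponding relative entropies are
\[
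D_A(p\|q)=\sum_{s,a}p(s,a)\log\frac{\pi_p(a|s)}{\pi_q(a|s)},\qquad
D_S(p\|q)=\sum_sp(s)\log\frac{p(s)}{q(s)},
\]
and their sum is the KL divergence $D(p\|q)$.

Let $E\subseteq X$ be the union of the supports of all $p\in\cP$. The relative interior $\cP^\circ$ consists of the $p\in\cP$ with support exactly $E$. Under the policy of such a $p$, the states occurring in $E$ are recurrent and split into closed irreducible classes. This partitions $E$ into sets $E_1,\dots,E_k$, known as the maximal end components. Let $\cP_j$ be the set of $p\in\cP$ supported in $E_j$. Every $p\in\cP$ is a mixture $\sum_jw_jp_j$ with $p_j\in\cP_j$, and
\begin{equation}
R(p)=\sum_jw_jR(p_j)-\beta\sum_jw_j\log w_j. \label{eq:mix}
\end{equation}

The Dobrushin coefficient $\delta(M)$ of a stochastic matrix $M$ is the largest total variation distance between two of its rows. It is also the least constant with $\spn(Mv)\leq\delta(M)\spn(v)$, where $\spn(v)=\max v-\min v$. We use the following theorem of Cohen et al.\ \cite{cohen}: applying $M$ to two distributions multiplies their KL divergence, and their $\chi^2$ divergence, by at most $\delta(M)$.

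Discounted problems are a special case of ours. For transitions $P'$, discount factor $\gamma<1$ and initial distribution $\nu_0$, put $P=\gamma P'+(1-\gamma)\nu_0$. Then $\cP$ is the set of normalized discounted occupancy measures, and $\delta(P)\leq\gamma$.

The MDP is \emph{unichain} if the transition matrix $P_d$ of every deterministic policy $d$ has a single recurrent class. Periodicity and transient states are allowed. In this case $k=1$ and each $I-P_d$ is injective modulo constants, so there is a least finite $\tau\geq0$ with
\begin{equation}
\spn(h)\leq\tau\spn(h-P_dh)\quad\text{for all $h$ and all deterministic $d$}. \label{eq:tau}
\end{equation}
Since $\spn(h)\leq t\spn(h-P_dh)+\delta(P_d^t)\spn(h)$, we have $\tau\leq1/(1-\delta(P))$, and $\tau\leq2t$ if $\delta(P_d^t)\leq1/2$ for all $d$. Thus $\tau$ is at most twice the mixing time.

\subsection{When the optimization problem is concave in $p(s,a)$}

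Let $K\geq0$ be the least constant such that
\begin{equation}
D_S(p\|q)\leq K\,D_A(p\|q)\quad\text{for all }p\in\cP,\ q\in\cP^\circ, \label{eq:K}
\end{equation}
with $K=\infty$ if there is none. It depends only on $P$. Define the critical weight
\[
\beta_c=-\alpha/K,
\]
read as $0$ if $K=\infty$ and as $-\infty$ if $K=0$.

To evaluate $K$ we use the following notation. Given $q\in\cP^\circ$, let $\EE$ denote expectation under $q$, and let $T$ be the transition matrix of $\pi_q$ on the states occurring in $E$. If $k=1$, every function $f(s)$ with $\EE f=0$ can be written $f=h-Th$, with $h$ unique up to a constant. Then $B_f(s,a)=Ph(s,a)-Th(s)$ is the ordinary advantage of action $a$ for the reward $f$.

\begin{theorem}\label{th:concave}
The function $R$ is concave on $\cP$ if and only if $\beta\geq\beta_c$. The constant $K$ is finite if and only if the MDP is unichain, and then
\begin{equation}
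K=\sup_{q\in\cP^\circ}\ \sup_{\EE f=0,\ \EE f^2\leq1}\EE B_f^2\ \leq\ \min\Big\{10\tau,\ \frac{\delta(P)}{1-\delta(P)}\Big\}. \label{eq:Kformula}
\end{equation}
\end{theorem}

For the proof, take $p\in\cP$ and $q\in\cP^\circ$. Direct differentiation gives
\[
R(q)+\nabla R(q)\cdot(p-q)-R(p)=\alpha D_A(p\|q)+\beta D_S(p\|q).
\]
Since $R$ is continuous on $\cP$, it is concave exactly when this expression is always non-negative, that is, when $\beta\geq\beta_c$. In the same way, $K$ is the least $c\geq0$ for which $cH_A-H_S$ is concave on $\cP$.

If the MDP is not unichain, some deterministic policy has two stationary distributions on disjoint sets of states. On the segment joining them $H_A$ vanishes and $H_S$ is strictly concave. Hence $K=\infty$.

Now let the MDP be unichain and fix $q\in\cP^\circ$. Every vector $u$ supported in $E$ has a unique expression
\[
u(s,a)=q(s,a)\big(g(s)+\phi(s,a)\big),\qquad\sum_a\pi_q(a|s)\phi(s,a)=0.
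\]
The second derivatives of $H_S$ and $H_A$ at $q$ in the direction $u$ are $-\EE g^2$ and $-\EE\phi^2$. The direction is parallel to $\cP$ exactly when $\sum u=0$ and $\sum u\,(h-Ph)=0$ for all $h$. These conditions read
\[
\EE g=0,\qquad \EE[gf]=\EE[\phi B_f]\quad\text{whenever }\EE f=0.
\]
So $\phi$ is free, and the map $\phi\mapsto g$ is the adjoint of $f\mapsto B_f$. A map and its adjoint have the same norm, which proves the equality in Eq.~\eqref{eq:Kformula}.

By stationarity, the state marginals of $p,q\in\cP$ are their images under $P$. Thus $D_S\leq\delta(P)(D_S+D_A)$, which gives the second bound. This step is the argument of \cite{moulin}, with $\delta(P)$ in place of $\gamma$.

For the first bound we may assume there are at least two states, so that $\tau>0$. Extend $\pi_q$, and with it $T$, to all states. Put $\lambda=1/(5\tau)$ and
\[
Q=\lambda\big((1+\lambda)I-T\big)^{-1}.
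\]
This stochastic matrix preserves the marginal of $q$, commutes with $T$, and satisfies $(I-T)Q=\lambda(I-Q)$. Inequality \eqref{eq:tau} also holds for randomized policies (Appendix~\ref{app:random}). Therefore
\[
\spn(Qv)\leq\tau\lambda\spn(v-Qv)\leq\tfrac15\big(\spn(v)+\spn(Qv)\big),
\]
so $\delta(Q)\leq1/4$. By contraction of $\chi^2$, the adjoint of $Q$ has norm at most $1/2$ on centered functions in $L^2(q)$, and hence so does $Q$. Let $h$ be centered and $f=h-Th$. From $\lambda(h-Qh)=Qf$ we get $\lambda\|h\|/2\leq\|f\|/2$, that is, $\|h\|\leq5\tau\|f\|$. By Jensen's inequality and stationarity,
\[
\EE B_f^2=\EE(Ph)^2-\EE(Th)^2\leq\|h\|^2-\|h-f\|^2\leq2\|f\|\,\|h\|\leq10\tau\|f\|^2.
\]
This completes the proof. The pairing of a score $\phi$ with a solution of the Poisson equation is familiar from sensitivity bounds for Markov processes \cite{dupuis}.

\subsection{Critical points}\label{sec:critical}

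Let $F$ be one of the sets $X,E,E_1,\dots,E_k$, and let all sums run over the pairs in $F$ or the states occurring in $F$. Following \cite{grm}, define
\[
A_V(s,a)=r(s,a)+PV(s,a)-V(s),\qquad \eta_V(s)=\alpha\log\sum_ae^{A_V(s,a)/\alpha},
\]
and, for $\beta\neq0$,
\begin{equation}
L_F(V)=\beta\log\sum_se^{\eta_V(s)/\beta},\qquad
p_V(s,a)=\underbrace{e^{(\eta_V(s)-L_F(V))/\beta}}_{p_V(s)}\ \underbrace{e^{(A_V(s,a)-\eta_V(s))/\alpha}}_{\pi_V(a|s)}, \label{eq:dual}
\end{equation}
with $p_V=0$ outside $F$. The dual function of \cite{grm} is $L_X$. On $F$ we have $A_V=L_F(V)+\alpha\log\pi_V(a|s)+\beta\log p_V(s)$. Averaging over any $p\in\cP$ supported in $F$ removes the term $PV-V$ and gives
\begin{equation}
L_F(V)-R(p)=\alpha D_A(p\|p_V)+\beta D_S(p\|p_V). \label{eq:gap}
\end{equation}
Moreover, $\partial L_F/\partial V(s')=\sum_{s,a}p_V(s,a)P(s'|s,a)-p_V(s')$. So $V$ is a critical point exactly when $p_V\in\cP$, and then $L_F(V)=R(p_V)$.

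Conversely, suppose that $p$ has support exactly $F$ and maximizes $R$ among the elements of $\cP$ supported in $F$. The constraints are linear, so for any real $\beta$ there are multipliers $V$ and $\rho$ with
\begin{equation}
A_V(s,a)=\rho+\alpha\log\pi_p(a|s)+\beta\log p(s)\quad\text{on }F. \label{eq:lagrange}
\end{equation}
Averaging over $p$ shows that $\rho=R(p)$. Also $\eta_V(s)=\rho+\beta\log p(s)$, so for $\beta\neq0$ we obtain $L_F(V)=\rho$ and $p_V=p$.

We also need the case $\beta=0$ on a single component (compare \cite{neu}). Then any maximizer $p$ on $\cP_j$ has support $E_j$. Otherwise, irreducibility would give $(s,a)\in E_j$ with $p(s)>0$ and $p(s,a)=0$. Move $p$ towards an element of $\cP_j$ with full support. The contribution of $s$ to $H_A$ has initial slope $+\infty$, while the other contributions are concave and have slopes greater than $-\infty$. This contradicts maximality. So Eq.~\eqref{eq:lagrange} applies and yields, for $\beta=0$,
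\begin{equation}
\eta_V\equiv R(p),\qquad R(p)-R(p')=\alpha D_A(p'\|p)\quad\text{for all }p'\in\cP_j. \label{eq:soft}
\end{equation}

\subsection{Dual function}

For $\beta>0$, Eq.~\eqref{eq:gap} shows that $L_E(V)\geq R_{max}$ for every $V$. For $\beta<0$ the same identity produces lower bounds. Take $F=E_j$, and let $p\in\cP_j$ be the stationary distribution of the policy $\pi_V$. Then $D_A(p\|p_V)=0$, and hence
\begin{equation}
L_{E_j}(V)\leq R(p)\leq R_{max}\qquad(\beta<0). \label{eq:lower}
\end{equation}
The dual function is a soft maximum of $\eta_V$ in the first case and a soft minimum in the second, in analogy with the two Collatz--Wielandt bounds on a Perron eigenvalue. We can now state the main result.

\begin{theorem}\label{th:main}
Consider any finite MDP, with $\alpha>0$ and $\beta\neq0$.
\begin{enumerate}
\item[(a)] Let $\beta>\beta_c$. For every reward $r$, the maximizer $p^*$ of $R$ on $\cP$ is unique and has support $E$. The function $L_E$ has a finite critical point, and every critical point $V^*$ satisfies
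\[
p^*=p_{V^*},\qquad R_{max}=L_E(V^*).
\]
Each such $V^*$ is a global minimum of $L_E$ if $\beta>0$, and a global maximum if $\beta<0$.
\item[(b)] Let $\beta<\beta_c$. Then there is a reward $r$ for which the maximizer is not unique.
\item[(c)] For every $\beta<0$ and every reward, $R_{max}=\max_j\sup_VL_{E_j}(V)$.
\end{enumerate}
In particular, (a) applies to every unichain MDP when $\beta>-\alpha/(10\tau)$, and to every discounted MDP when $\alpha(1-\gamma)+\beta\gamma>0$.
\end{theorem}

To prove (a), choose $c\in(0,\alpha)$ so small that $\beta-c\geq-(\alpha-c)/K$. By Theorem~\ref{th:concave}, $R$ is a concave function plus $c$ times the joint entropy $H_A+H_S$. So $R$ is strictly concave, and it has slope $+\infty$ when one moves from $\cP\setminus\cP^\circ$ towards $\cP^\circ$. The maximizer is therefore unique and lies in $\cP^\circ$, and Eq.~\eqref{eq:lagrange} provides a critical point. If $V^*$ is any critical point, then $p_{V^*}\in\cP^\circ$. Eqs.~\eqref{eq:gap} and \eqref{eq:K} give $R(p_{V^*})=L_E(V^*)\geq R(p)$ for all $p\in\cP$, so $p_{V^*}=p^*$. For $\beta>0$ the point $V^*$ is a global minimum because $L_E\geq R_{max}$. For $\beta_c<\beta<0$ the MDP is unichain, so $E=E_1$, and $V^*$ is a global maximum by Eq.~\eqref{eq:lower}.

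For (b), let $R_0$ be the objective with $r=0$, and let $\widehat R_0$ be its concave envelope on $\cP$. Since $R_0$ is continuous and not concave, $\widehat R_0(q)>R_0(q)$ for some $q\in\cP^\circ$. By compactness and Carath\'eodory's theorem, $q=\sum_iw_ip_i$ and $\widehat R_0(q)=\sum_iw_iR_0(p_i)$ for some convex combination with all $w_i>0$. The $p_i$ are not all equal. Take an affine function $\ell\geq\widehat R_0$ with $\ell(q)=\widehat R_0(q)$. Then $R_0-\ell\leq0$ on $\cP$, with equality at every $p_i$. On probability vectors $-\ell(p)$ has the form $\sum p\,r$, and this $r$ is the required reward.

For (c), Eq.~\eqref{eq:lower} gives one inequality. For the other, take $q\in\cP_j$ with support $E_j$. Apply Eq.~\eqref{eq:soft} to the problem with reward $r(s,a)-\beta\log q(s)$ and no state entropy. The objective of this problem equals $R(q)$ at $q$, so its optimal value $\rho$ on $\cP_j$ is at least $R(q)$. In terms of the original reward, the resulting $V$ satisfies $\eta_V(s)=\rho+\beta\log q(s)$. Hence $L_{E_j}(V)=\rho\geq R(q)$. Such $q$ are dense in $\cP_j$, and Eq.~\eqref{eq:mix} shows that $R_{max}=\max_j\max_{\cP_j}R$ when $\beta<0$. The theorem follows.

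\subsection{General state and action spaces}\label{sec:borel}

Now let the state and action spaces be standard Borel, let $P$ be any transition kernel, and let $r$ be bounded and measurable. Entropies are taken relative to a default distribution $p_0(ds,da)=\mu(ds)\pi_0(da|s)$:
\[
R(p)=\int r\,dp-\alpha D_A(p\|p_0)-\beta D_S(p\|p_0).
\]
Here $\cP$ is the set of stationary probability measures with $D(p\|p_0)<\infty$. For a measurable set $F$ of pairs, define
\[
\eta_V(s)=\alpha\log\int 1_F(s,a)\,e^{A_V(s,a)/\alpha}\,\pi_0(da|s),\qquad
L_F(V)=\beta\log\int e^{\eta_V/\beta}\,d\mu.
\]
Let $p_V$ be the measure whose density with respect to $p_0$ is given on $F$ by Eq.~\eqref{eq:dual}. We write $L$ when $F$ is the whole space. The finite problem is recovered by taking uniform defaults and shifting the reward.

\begin{theorem}\label{th:borel}
Let $\alpha,\beta>0$ and $\cP\neq\emptyset$.
\begin{enumerate}
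\item[(a)] There is a unique maximizer $p^*$, and $R_{max}=\inf L(V)$ over bounded measurable $V$. Every such $V$ satisfies
\begin{equation}
\min(\alpha,\beta)\,D(p^*\|p_V)\leq L(V)-R_{max}. \label{eq:error}
\end{equation}
\item[(b)] Suppose that, for some $\sigma$-finite measure $\nu$, we have $\int P(\cdot|s,a)\pi_0(da|s)\ll\nu$ for $\mu$-almost every $s$. Then there are a measurable set $E$ carrying every $p\in\cP$ and a finite measurable function $V^*$, with $P|V^*|<\infty$ on $E$, such that for $F=E$
\[
p^*=p_{V^*},\qquad R_{max}=L_E(V^*).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:borel}. The hypothesis of (b) holds for every countable state space. It also allows deterministic dynamics in continuous spaces, provided that the default choice of action gives the next state a density.

The hypothesis cannot be dropped. Consider the rotation $s\mapsto s+\omega$ of $\mathbb R/\mathbb Z$ with $\omega$ irrational, one action, Lebesgue measure $\mu$ and $r=1_{[0,1/2)}$. Then $p^*=\mu$ and $R_{max}=1/2$. The conclusion of (b) would give $V^*(s+\omega)-V^*(s)=\pm1/2$ almost everywhere. So $e^{2\pi iV^*}$ would be an eigenfunction of the rotation with eigenvalue $-1$. This is impossible, since the eigenvalues are $e^{2\pi in\omega}$ with $n\in\mathbb Z$.

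For finite MDPs with $\beta>0$, the two theorems also locate the infinite values of $V^*$ allowed in \cite{grm}. The infimum of $L_X$ is always $R_{max}$. It is attained exactly when $E=X$, because a minimizer gives a stationary distribution with full support.

\subsection{Solvable toy examples}

Let $H_2$ denote the binary entropy, and take $r=0$.

$\bullet$ \emph{A single choice.} In a discounted MDP, let the initial state have two actions, leading to two different absorbing states. If the first action has probability $x$, the state distribution is $(1-\gamma,\gamma x,\gamma(1-x))$, and
\[
R=\beta H_2(\gamma)+\big(\alpha(1-\gamma)+\beta\gamma\big)H_2(x).
\]
Hence $K=\gamma/(1-\gamma)\geq\tau-1$. The second bound in Eq.~\eqref{eq:Kformula} is attained, and the first has the correct order. At $\beta=\beta_c$ every policy is optimal, so the strict inequality in Theorem~\ref{th:main}(a) is needed.

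$\bullet$ \emph{The network of \cite{grm}.} Two outer states are joined to each other and to each of $n$ inner states, and an action is a move along an edge. For $n\geq2$ there are two disjoint cycles, so $\beta_c=0$. For $n=1$ the graph is a triangle and $\delta(P)=1$, yet $\beta_c=-\alpha$. Indeed, by stationarity, the state marginal of $p$ is obtained by drawing a move from $p$ and choosing one of its endpoints uniformly. This channel has Dobrushin coefficient $1/2$, so $D_S\leq(D_S+D_A)/2$ and $K\leq1$. On mixtures of two different cycles of length two, $H_A=H_2(x)/2$ and $H_S=\log2+H_2(x)/2$, so $K\geq1$.

\subsection{Limits of tractability}\label{sec:hard}

The threshold in the first example is also the threshold for efficient computation. In this section $\alpha$ may have either sign.

\begin{theorem}\label{th:hard}
Fix rational $\alpha$, $\beta$ and $\gamma\in(0,1]$, and consider finite MDPs with rational data and $\delta(P)\leq\gamma$. If
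\begin{equation}
\beta=0,\qquad\text{or}\qquad\alpha\geq0\ \text{ and }\ \alpha(1-\gamma)+\beta\gamma\geq0, \label{eq:easy}
\end{equation}
then $R_{max}$ can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Otherwise there is $\varepsilon_0>0$ such that computing $R_{max}$ to within $\varepsilon_0$ is NP-hard, even for discounted MDPs with $r=0$ and at most two actions per state.
\end{theorem}

Suppose first that \eqref{eq:easy} holds. If $\beta=0$ and $\alpha<0$, then $R_{max}$ is the value of the linear program $\max_{\cP}\sum p\,r$. This is because that program has a solution with a deterministic policy \cite{puterman}, where $H_A=0$.

In the remaining cases $R$ is concave on $\cP$, by Theorem~\ref{th:concave} if $\alpha>0$ and trivially if $\alpha=0$. Take a bound $b\geq\max|R|$, and consider the convex body $\{(p,t):p\in\cP,\ -b-2\leq t\leq R(p)\}$ in its affine hull. Linear programming gives this hull and an inscribed ball, both of polynomial encoding length. Approximate evaluation of $R$ gives a weak membership oracle. Over a bounded convex body with these data, a linear function can be maximized to accuracy $\varepsilon$ in polynomial time \cite[Sec.~4.3]{gls}. We apply this to the function $t$.

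Now suppose that \eqref{eq:easy} fails. Then either
\[
\text{(i) }\ \beta<0\ \text{ and }\ \alpha(1-\gamma)+\beta\gamma<0,\qquad\text{or}\qquad\text{(ii) }\ \alpha<0<\beta.
\]
If $\gamma=1$, we decrease it slightly, preserving the case. We reduce from Max-Cut. The use of a single decision step into absorbing states, with most of the mass enforcing a Boolean choice, also appears in \cite{akshay}.

Take a graph with $N$ arbitrarily oriented edges and no isolated vertices. The states are the vertices $i$, together with absorbing states $(i,0),(i,1)$ for each vertex and $(e,0),(e,1)$ for each edge. Absorbing states have one action. The discount factor is $\gamma$, and the initial distribution is $w_i=\deg(i)/(2N)$. Fix a small rational $\sigma\in(0,1)$. At vertex $i$, the action $a\in\{0,1\}$ has the following effect.
\begin{itemize}
\item With probability $1-\sigma$ it leads to $(i,a)$ in case (i), and to $(i,0)$ in case (ii).
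\item With probability $\sigma$ an incident edge $e$ is drawn uniformly, and the next state is $(e,a)$. In case (i) this is replaced by $(e,1-a)$ if $i$ is the second endpoint of $e$.
\end{itemize}
Let $x_i$ be the probability of action $1$ at $i$. For every policy, vertex $i$ has mass $(1-\gamma)w_i$, the pair $(i,\cdot)$ has mass $\gamma(1-\sigma)w_i$, and the pair $(e,\cdot)$ has mass $\gamma\sigma/N$. The chain rule for entropy gives
\[
R=C+c\sum_iw_iH_2(x_i)+\frac{\beta\gamma\sigma}{N}\sum_{e=(i,j)}H_2(y_e),
\]
where $C$ is $\beta$ times the entropy of these masses and
\[
\begin{array}{lll}
\text{(i)}& c=\alpha(1-\gamma)+\beta\gamma(1-\sigma),& y_e=(x_i+1-x_j)/2,\\[2pt]
\text{(ii)}& c=\alpha(1-\gamma),& y_e=(x_i+x_j)/2.
\end{array}
\]

In case (i), choose $\sigma$ so that $c\leq0$. Then $R$ is convex in $x$, and it is maximized at a Boolean vector.

In case (ii), choose $\sigma$ so that $c+2\beta\gamma\sigma\leq0$, and round the $x_i$ to independent Bernoulli variables with means $x_i$. The expected decrease of $H_2(y_e)$ is the mutual information between the two rounded endpoint bits and a uniformly chosen one of them. It is therefore at most $H_2(x_i)+H_2(x_j)$. The edge term thus loses at most $2\beta\gamma\sigma\sum_iw_iH_2(x_i)$ in expectation, while the vertex term gains $-c\sum_iw_iH_2(x_i)$. Again a Boolean vector is optimal.

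Evaluating $R$ at Boolean vectors gives, in both cases,
\[
R_{max}=C'+(|\beta|\gamma\sigma\log2)\,\mathrm{cut}^*,
\]
where $C'=C+\min(\beta,0)\gamma\sigma\log2$ and $\mathrm{cut}^*\geq1/2$ is the largest fraction of edges in a cut. Approximating $\mathrm{cut}^*$ within any factor smaller than $17/16$ is NP-hard \cite{hastad}, so an additive error of $1/100$ is NP-hard as well. Since $\sigma$ depends only on $\alpha,\beta,\gamma$, and $C'$ can be approximated efficiently, we can take $\varepsilon_0=|\beta|\gamma\sigma(\log2)/200$. This completes the proof.

\section{Discussion}

In a unichain MDP the agent can change its state distribution only by changing its policy, and $K$ measures the largest possible amplification of that change in relative entropy. This is why action entropy can compensate for a state entropy penalty of weight up to $\alpha/K$. Within this range the formulas of \cite{grm} hold on $E$. We do not claim that the dual function is concave for $\beta_c<\beta<0$, but all of its critical points are global maxima. Appendix~\ref{app:iteration} gives an iteration whose rate is governed by the same constant.

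Two limitations remain. Evaluating $K$ for a given MDP is difficult in general, since checking the unichain property is already NP-hard \cite{tsitsiklis}, so applications will usually rely on the bounds in Eq.~\eqref{eq:Kformula}. Also, Theorem~\ref{th:borel} covers only positive weights, and we have not determined the threshold on infinite spaces.

\appendix

\section{Randomized policies}\label{app:random}

We show that in a unichain MDP, Eq.~\eqref{eq:tau} holds for the transition matrix $P_\pi$ of every policy $\pi$. First, $P_\pi$ has one recurrent class, because two disjoint closed sets would remain closed under a deterministic selection from the support of $\pi$. Fix $f$ and a state $s_0$. The linear system
\[
h-P_\pi h+c\mathbf 1=f,\qquad h(s_0)=0
\]
therefore has a unique solution $(h_\pi,c_\pi)$. Its determinant $J_\pi$ never vanishes, so it has constant sign on the connected set of policies. Row $s$ of the system is affine in $\pi(\cdot|s)$. With $w_d=\prod_s\pi(d(s)|s)$, Cramer's rule gives
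\[
h_\pi=\frac{\sum_dw_dJ_dh_d}{\sum_dw_dJ_d}.
\]
This is a convex combination, so $\spn(h_\pi)\leq\max_d\spn(h_d)\leq\tau\spn(f)$.

\section{Derivation for general spaces}\label{app:borel}

Part (a) of Theorem~\ref{th:borel} uses compactness and minimax, as is usual for entropy projections \cite{csiszar}. The main difficulty is in part (b), where a limit of functions $PV_n-V_n$ must be shown to have the same form. The analogous closure problem for Schr\"odinger potentials is treated in \cite{rt}.

\paragraph{Duality.}
Identify a measure $p$ with its density $z\in L^1(p_0)$, and put $\bar z(s)=\int z(s,a)\pi_0(da|s)$. Then
\[
D_A(p\|p_0)=\int\big(z\log(z/\bar z)-z+\bar z\big)dp_0,\qquad
D_S(p\|p_0)=\int(\bar z\log\bar z-\bar z+1)\,d\mu.
\]
The integrands are non-negative, convex and lower semicontinuous. By Fatou's lemma both functionals are lower semicontinuous in norm, and by convexity also weakly.

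For bounded $V$, and any probability measure $p$ with $D(p\|p_0)<\infty$, let $\Lambda(p,V)=R(p)+\int(PV-V)\,dp$. The density of $p_V$ is bounded above and away from zero, so the computation behind Eq.~\eqref{eq:gap} gives
\begin{equation}
\Lambda(p,V)=L(V)-\alpha D_A(p\|p_V)-\beta D_S(p\|p_V). \label{eq:gap2}
\end{equation}
Thus $\max_p\Lambda(p,V)=L(V)$. Put $c=\inf L$. Then $c\geq\sup_{\cP}R>-\infty$.

For $\varepsilon>0$, the sets $\{p:\Lambda(p,V)\geq c-\varepsilon\}$ are weakly closed and have bounded $D(p\|p_0)$. They are weakly compact by the Dunford--Pettis theorem. They also have the finite intersection property. Indeed, the minimax theorem \cite{fan} allows the exchange of supremum and minimum for a function that is concave in one variable, and convex and continuous in a second variable ranging over a simplex. So for any $V_1,\dots,V_n$,
\[
\sup_p\min_i\Lambda(p,V_i)=\min_{V\in\mathrm{conv}(V_1,\dots,V_n)}L(V)\geq c.
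\]
Hence some $p^*$ has $\Lambda(p^*,V)\geq c$ for every $V$. Multiplying $V$ by arbitrary real numbers shows that $p^*$ is stationary, and taking $V=0$ gives $R(p^*)\geq c$. So $R_{max}=c$.

By Eq.~\eqref{eq:gap2}, every maximizer satisfies Eq.~\eqref{eq:error}. Fix a sequence with $L(V_n)\to c$. By Pinsker's inequality, every maximizer is the total variation limit of $p_{V_n}$. This gives uniqueness and proves (a).

\paragraph{Reduction of part (b).}
For $p\in\cP$, Eq.~\eqref{eq:gap2} shows that $D(p\|p_{V_n})$ is bounded. By lower semicontinuity, $D(p\|p^*)<\infty$. So the set $E=\{dp^*/dp_0>0\}$ carries every $p\in\cP$, and still does after removal of a $p^*$-null set.

Write $p^*(ds,da)=m(ds)\pi(da|s)$, and define on $E$
\[
G=R_{max}+\alpha\log\frac{d\pi}{d\pi_0}+\beta\log\frac{dm}{d\mu}.
\]
We use the inequality $\int|\log(dp/dq)|\,dp\leq D(p\|q)+\sqrt{2D(p\|q)}$. It follows from Pinsker's inequality, since the integral of the negative part of the logarithm is at most the total variation distance. Apply it to $p^*$ and $p_{V_n}$, and to their state marginals. Together with Eq.~\eqref{eq:error}, it shows that $A_{V_n}\to G$ in $L^1(p^*)$.

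It suffices to find a finite $V^*$ with $P|V^*|<\infty$ and $A_{V^*}=G$ almost everywhere for $p^*$. After the exceptional set is removed from $E$, integration over actions gives $e^{\eta_{V^*}/\beta}=e^{R_{max}/\beta}\,dm/d\mu$ almost everywhere for $\mu$. Then $L_E(V^*)=R_{max}$ and $p_{V^*}=p^*$.

\paragraph{Ergodic classes.}
From now on, null sets of states and the norm $\|\cdot\|_1$ refer to $m$. Let $T(s,\cdot)=\int P(\cdot|s,a)\pi(da|s)$, so that $mT=m$. By hypothesis $T(s,\cdot)\ll\nu$ for almost every $s$, and hence $m\ll\nu$. Invariance gives $T(s,\{dm/d\nu=0\})=0$ almost everywhere, so in fact $T(s,\cdot)\ll m$. Therefore $Q=\sum_{t\geq1}2^{-t}T^t$ has a jointly measurable density $q(s,y)$ with respect to $m$.

Call $B$ invariant if $T1_B=1_B$ almost everywhere, and put $C_s=\{y:q(s,y)>0\}$. Since $QT\leq2Q$, we have $T1_{C_s}\geq1_{C_s}$ almost everywhere. Both sides have the same integral, so $C_s$ is invariant.

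Choose a countable $L^1$-dense family of invariant sets. For almost every $s$, we have $Q(s,B)=1_B(s)$ for all $B$ in this family, and hence $m(C_s\cap B)\in\{0,m(C_s)\}$. By density, the last statement holds for every invariant $B$. So any two of these sets $C_s$ are equal or disjoint up to null sets. They have positive measure, so there are countably many, and we call them classes. They cover almost every state because $mQ=m$. For each class $C$, the identity $Q1_C=1_C$ shows that $C_s=C$ for almost every $s\in C$. Thus $q>0$ almost everywhere on $C\times C$.

It follows that the weight
\[
w(y)=\int_0^\infty\Big(m\{s\in C:q(s,y)>u\}-\tfrac12m(C)\Big)^+du
\]
is positive almost everywhere on $C$. For any $B\subseteq C$ with $m(B)\geq m(C)/2$, integration over level sets gives
\begin{equation}
\int_Bq(s,y)\,m(ds)\geq w(y). \label{eq:weight}
\end{equation}

\paragraph{Convergence of the values.}
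Pass to a subsequence $V_0,V_1,\dots$ such that $\sum_n\|A_{V_{n+1}}-A_{V_n}\|_{L^1(p^*)}<\infty$. Put $U_n=V_{n+1}-V_n$ and $\varepsilon_n=\|U_n-TU_n\|_1$. Then $\sum_n\varepsilon_n<\infty$, and $\|U_n-QU_n\|_1\leq\sum_tt2^{-t}\varepsilon_n=2\varepsilon_n$.

Let $M$ be $T$ or $Q$, and let $v=\psi(U_n)$ with $\psi$ convex and $1$-Lipschitz. Jensen's inequality gives $v-Mv\leq|U_n-MU_n|$. Since $v-Mv$ has integral zero,
\begin{equation}
\|v-Mv\|_1\leq2\|U_n-MU_n\|_1. \label{eq:kato}
\end{equation}

Fix a class $C$, and let $c_n$ be a median of $U_n$ on $C$. Each of the functions $v=(U_n-c_n)^\pm$ vanishes on a set $B\subseteq C$ of measure at least $m(C)/2$. Eqs.~\eqref{eq:weight} and \eqref{eq:kato} give
\[
\int_Cwv\,dm\leq\int_BQv\,dm\leq\|v-Qv\|_1\leq4\varepsilon_n.
\]
Put $v_n=|U_n-c_n|$. It follows that $W=\sum_nv_n$ is finite almost everywhere on $C$. By Eq.~\eqref{eq:kato} with $M=T$, so is $TW\leq W+\sum_n|Tv_n-v_n|$.

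Carry out this construction on every class. Set $V^*=V_0+\sum_n(U_n-c_n)$ where the series converges absolutely, and $V^*=0$ on the remaining null set. For $p^*$-almost every $(s,a)$, the measure $P(\cdot|s,a)$ is concentrated on the class of $s$, avoids that null set, and integrates $W$. At these pairs $P|V^*|<\infty$, and the constants $c_n$ cancel in the advantage. Dominated convergence gives $A_{V^*}=\lim_nA_{V_n}=G$ almost everywhere. This proves (b).

\section{Iteration scheme}\label{app:iteration}

Consider a finite unichain MDP with $\beta\geq\beta_c$ and at most $N$ actions per state. Take any finite $\kappa\geq K$ with $\alpha+\beta\kappa\geq0$, and put
\[
\lambda=\kappa\max(\beta,0),\qquad\theta=\frac{|\beta|\kappa}{\alpha+\lambda}\leq1.
\]
Note that $\theta<1$ when $\alpha+\beta\kappa>0$. Let $p^{(0)}\in\cP^\circ$ have the uniform policy on $E$. Let $p^{(t+1)}$ solve the problem with no state entropy, action entropy weight $\alpha+\lambda$, and reward
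\[
r(s,a)+\lambda\log\pi_{p^{(t)}}(a|s)-\beta\log p^{(t)}(s)
\]
on $E$. By Sec.~\ref{sec:critical}, $p^{(t+1)}\in\cP^\circ$. We claim that for $t\geq1$,
\begin{equation}
R_{max}-R(p^{(t)})\leq|\beta|\kappa\log N\cdot\min\{\theta^{t-1},1/t\}. \label{eq:rate}
\end{equation}

The proof is the relative smoothness argument of \cite{lfn}, with Theorem~\ref{th:concave} supplying the constants. Put $\Delta=\lambda D_A-\beta D_S$. By Eq.~\eqref{eq:K}, $0\leq\Delta\leq|\beta|\kappa D_A$. The objective of step $t$ is $R(p)-\Delta(p\|p^{(t)})$, so the errors $e_t=R_{max}-R(p^{(t)})$ are non-increasing. Let $p^*$ be a maximizer and $\Delta_t=\Delta(p^*\|p^{(t)})$. Eq.~\eqref{eq:soft}, applied to step $t$ with $p'=p^*$, gives
\[
e_{t+1}+(\alpha+\lambda)D_A(p^*\|p^{(t+1)})=\Delta_t-\Delta(p^{(t+1)}\|p^{(t)})\leq\Delta_t.
\]
Hence $e_{t+1}\leq\Delta_t$ and $\Delta_{t+1}\leq\theta(\Delta_t-e_{t+1})$. Iterating gives $e_t\leq\theta^{t-1}\Delta_0$, and summing gives $te_t\leq\Delta_0$. Since $\Delta_0\leq|\beta|\kappa\log N$, Eq.~\eqref{eq:rate} follows.

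\end{document}
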